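\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\title{Fully Calibrated Adversarial Prediction\\ in Subexponentially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

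\begin{abstract}
We give an explicit algorithm that forecasts adversarially chosen $d$-dimensional outcomes and reaches average calibration error $\eps$ within $\exp(O(d^{2/3}\log^3(d/\eps)))$ rounds. The error is conditional on the entire forecast and may be measured in any norm. Earlier guarantees are exponential either in $d$ or in $1/\eps$; ours is subexponential in $d$ at every inverse-polynomial accuracy. Applied to a conformal score with $d$ values, the algorithm produces prediction sets whose coverage is correct at all levels simultaneously, conditional on the announced forecast, with no smoothness assumption. It gives the same round bound for swap regret over any $d$-dimensional action set. We also prove that $\exp(\Omega(\min\{\sqrt d,1/\eps\}))$ rounds are necessary.
\end{abstract}

\section{Introduction}
Suppose a learner must quantify its uncertainty about each of a sequence of labels chosen by an adversary. Correct average coverage says little here, because it can be obtained by alternating between the full set and the empty set. \citet{bastani} exclude this behavior by requiring coverage conditional on the announced threshold, for one coverage level and against smooth adversaries. The complete form of this requirement goes back to \citet{fv98}: the learner announces a whole distribution over the $d$ possible values of the score, and that distribution must be empirically correct on the rounds in which it is announced. Every prediction set read off from such a forecast has the coverage it claims.

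The obstacle is the number of rounds. Classical methods lay a grid over the forecasts and need $(1/\eps)^{\Theta(d)}$ rounds to reach error $\eps$. Recent methods are polynomial in $d$ but exponential in $1/\eps$ \citep{peng,fgms,fm}, and that dependence is necessary when $d$ is large enough relative to $1/\eps$ \citep{tang}. At accuracy $\eps=1/d$, all bounds known to us are $\exp(\Omega(d))$. We show that this exponential cost is avoidable.

\paragraph{Subexponential Worst-Case Calibration:} For every compact convex outcome set in the unit ball of any norm on $\R^d$, our algorithm reaches average calibration error $\eps$ against an adaptive adversary within
\[
\exp\big(O(d^{2/3}\log^3(d/\eps))\big)
\]
rounds (Theorem~\ref{thm:main}). This improves on both families of methods whenever $\exp(-d^{1/6-\gamma})\le\eps\le d^{-2/3-\gamma}$, for any fixed $\gamma>0$ and large $d$.

\paragraph{Coverage Conditional on the Whole Forecast:} One run gives prediction sets at every coverage level, for conformal scores that may be retrained in every round. The sets are calibrated, and no equally cheap sets chosen from the same forecasts cover appreciably more often (Corollary~\ref{cor:sets}).

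\paragraph{Swap Regret:} The same number of rounds suffices for average swap regret $\eps$ in $d$-dimensional online linear optimization, against all swap functions. It therefore suffices for learning $\eps$-correlated equilibria of games with $d$-dimensional strategy sets, including normal-form correlated equilibria of extensive-form games (Corollary~\ref{cor:swap}).

\paragraph{A Stretched-Exponential Lower Bound:} With $d$ classes, an oblivious adversary forces average error $\Omega(1/\log T)$ for all $T\le\exp(c\sqrt d)$, where $c>0$ is an absolute constant (Theorem~\ref{thm:lower}). So at accuracy $d^{-a}$, for any fixed $a\ge1/2$, the logarithm of the optimal number of rounds lies between $\Omega(d^{1/2})$ and $\widetilde O(d^{2/3})$.

\paragraph{} We do not close the gap between the exponents $1/2$ and $2/3$. Our constants are large and we report no experiments. For a single threshold and a single coverage level, the algorithm of \citet{bastani} converges far faster.

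\subsection{Additional Related Work}
\citet{gibbs} obtain marginal coverage on arbitrary sequences, and \citet{gupta} obtain coverage conditional on groups and on bucketed predictions. \citet{nrrx} make high-dimensional forecasts that are unbiased on polynomially many specified events, at polynomial cost. Full calibration conditions on every possible forecast and is not of this form. For binary outcomes, see \citet{qv} and \citet{dagan25} on the optimal rate, and \citet{clnr} on the additional cost of groups. \citet{ms} analyze the grid method for $d$ classes.

Algorithms polynomial in $d$ began with the tree constructions of \citet{ddfg} and \citet{pr} for swap regret. \citet{peng} and \citet{fgms} obtained multiclass calibration in $d^{\widetilde O(1/\eps^2)}$ rounds, and \citet{fm} obtained $d^{O(1/\eps)}$ for $d$ binary events. \citet{tang} proves sharp bounds in sufficiently high dimension, including $\Theta(e^{\pi/\eps})$ for the Euclidean ball. From this line of work we take the idea of using many time scales at once. Our lower bound also uses a randomly labeled tree, as do earlier lower bounds for swap regret, among them the bound $\exp(\Omega(\min\{d^{1/14},\eps^{-1/6}\}))$ of \citet{dfgsz}.

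The new mechanism is to cancel the error made at short time scales by reweighting outcomes at longer ones, in a geometry that adapts to the data. Three ingredients have precedents. Linear feedback that is kept in range by a subgaussian invariant is the idea behind the self-balancing walk of \citet{als}. Normalizing $zz^\top$ by the length of $z$ goes back to \citet{lewis}. The step that removes the learner's advance view of the outcome is the response-based approachability of \citet{bs}, which \citet{affls} recently applied to linear swap regret.

\section{Preliminaries}
\subsection{Notation}
We write $[d]=\{1,\dots,d\}$, $\Delta_d$ for the probability simplex, and $\avg$ for a uniform average over a finite set. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, or the Euclidean norm of a pair consisting of one of each. For symmetric matrices, $\ip AC=\tr(AC)$, and $A\preceq C$ means that $C-A$ is positive semidefinite. For positive definite $S$, let $|z|_S=(z^\top S^{-1}z)^{1/2}$.

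\subsection{Online Uncertainty Quantification}
Fix a norm $\|\cdot\|$ on $\R^d$ and a nonempty compact convex subset $\cO$ of its unit ball. Round $t$ proceeds as follows.
\begin{enumerate}
\item The \emph{learner} chooses a finitely supported distribution over forecasts in $\cO$.
\item The \emph{adversary}, who knows this distribution and the past, chooses an outcome $o_t\in\cO$.
\item A forecast $p_t$ is drawn from the distribution, and both $p_t$ and $o_t$ are revealed.
\end{enumerate}

\begin{definition}[Calibration error]
$\displaystyle \Cal_T=\sum_{p}\Big\|\sum_{t\le T:\,p_t=p}(o_t-p)\Big\|$, where $p$ ranges over the forecasts used.
\end{definition}

\begin{example}\label{ex:score}
Let $(x_t,y_t)$ be a sequence of features and labels. Let $s_t(x,y)\in[d]$ be a conformal score that may depend on all earlier data. It could be a real score rounded to $d$ buckets, the rank of $y$ under the current classifier, or the label itself. Take $\cO=\Delta_d$ with the $\ell_1$ norm, and let $o_t$ be the basis vector indexed by $s_t(x_t,y_t)$. Then $p_t$ is a predictive distribution for the score.
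\end{example}

\section{Our Algorithm and Analysis}\label{sec:alg}
Until the proof of Theorem~\ref{thm:main}, assume that $\cO$ lies in the Euclidean unit ball. Put $D=d+1$ and $z_t=(1,o_t)\in\R^D$, so that $1\le|z_t|\le\sqrt2$.

We first solve an easier \emph{allocation problem}. At the start of a round the learner may open \emph{accounts}. Each account $k$ has a permanent label $p_k\in\cO$. The learner then sees $o_t$ and splits one unit of weight among the open accounts, giving $w_{k,t}\ge0$ to account $k$. The \emph{bias} of the account is $|\sum_tw_{k,t}(o_t-p_k)|$. We want small total bias with far fewer accounts than rounds.

Each account predicts the total $\sum_tw_{k,t}z_t$ that it will collect, and then collects weight over longer and longer time scales. The difference between what it has collected and what it predicted so far is its \emph{debt}. At each scale it tilts its weights to shrink the debt inherited from shorter scales. A matrix $S_v$ records how much debt can be passed on without the tilted weights becoming negative.

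Given $\eps\in(0,1/2]$, set
\begin{gather*}
\rho=D^{-1/3},\qquad q=\lceil C_0\ln(D/\eps)\rceil,\qquad \kappa=\frac1{400q},\qquad \mu=\frac{\kappa\rho\eps}8,\qquad \sigma=\frac{\eps\mu}{18\sqrt D},\\
J=\Big\lceil\frac{10^5}{\kappa\rho^2}\ln\frac4{\eps\sqrt\sigma}\Big\rceil,\qquad n=\Big\lceil\frac{648J}{\eps^2\mu^2}\Big\rceil,\qquad B=n^2,\qquad P=\Big\lceil\frac{2J}\mu\Big\rceil,\qquad M=\Big\lceil\frac{72P}{\eps^2}\Big\rceil .
\end{gather*}
Since $J/(\eps\mu)$ is bounded by a polynomial in $q$, $D$ and $1/\eps$, we can fix the absolute constant $C_0$ so that $q\ge2$ and
\begin{equation}\label{eq:params}
2\sigma\sqrt D+4J\,2^{-q/2}+\sqrt{8J/n}\le\eps\mu/3 .
\end{equation}
Let $T_0=MB^J$. Then $J=O(d^{2/3}\log^2(d/\eps))$ and $\log T_0=O(d^{2/3}\log^3(d/\eps))$.

Arrange the rounds $[T_0]$ in a $B$-ary tree of depth $J$ whose leaves are blocks of $M$ consecutive rounds. We identify a node $u$ with its interval of rounds and write $\#u$ for its length. The children of $v$, in time order, are $v_1,\dots,v_B$.

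Algorithm~\ref{alg:pass} allocates part of an available weight $\omega_t\in[0,1]$, which is revealed together with $o_t$. For a node $u$ and a positive definite matrix $S$, define
\[
m(u)=\avg_{t\in u}\omega_tz_t,\qquad C(u,S)=\avg_{t\in u}\omega_t\frac{z_tz_t^\top}{|z_t|_S},\qquad X(u,S)=\big(S^{-1/2}m(u),\ S^{-1/2}C(u,S)S^{-1/2}\big).
\]
If $\omega$ vanishes on $u$, we set $\beta_u=1$ below and read the other quotients with zero denominator as zero.

\begin{algo}[One pass]\label{alg:pass}\leavevmode
\begin{enumerate}
\item \textbf{Summaries.} When a child $u$ of $v$ ends, compute, with $S=S_v$ and $m=m(u)$,
\begin{gather*}
\beta_u=\min\Big\{1,\frac\kappa{|X(u,S)|}\Big\},\qquad b_u=\beta_um,\qquad G_u=\frac{\beta_u}4\Big(C(u,S)+\frac{mm^\top}{|m|_S}\Big),\\
h_{u,t}=\frac14S^{-1}\Big(\frac{z_t}{|z_t|_S}+\frac m{|m|_S}\Big)\quad(t\in u).
\end{gather*}
For $i\notin[B]$, put $b_{v_i}=0$ and $G_{v_i}=0$.
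\item \textbf{Matrices.} Let $S_\rt=\sigma^2I$. When $v_i$ starts, let $S_{v_i}=S_v+E_i/8$, where $E_1=0$ and $E_{i+1}=(1-\frac1n)E_i+\frac1nG_{v_i}$.
\item \textbf{Accounts.} When a leaf $k$ starts, open an account $k$. Let $r_k=\sum b_{v_{i-1}}$, summed over the $J$ pairs $(v,i)$ with $k\subseteq v_i$. This is a nonnegative combination of earlier vectors $z_t$, so $r_k=r_{k,0}(1,p_k)$ for some $r_{k,0}\ge0$ and $p_k\in\cO$. Use $p_k$ as the label.
\item \textbf{Debts.} Let $R_k^k=0$. For $k\subseteq v_i$, let
\begin{equation}\label{eq:debt}
R_k^v=R_k^{v_i}+\frac1n\sum_{l=1}^n\big(b_{v_{i+l}}-G_{v_{i+l}}S_v^{-1}R_k^{v_i}\big)-b_{v_{i-1}} .
\end{equation}
\item \textbf{Weights.} For each $(v,i)$ with $k\subseteq v_i$, account $k$ \emph{visits} those of the nodes $v_{i+1},\dots,v_{i+n}$ that exist. For a round $t$ in such a node $u$, its \emph{target weight} is
\begin{equation}\label{eq:target}
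g^*_{k,t}=\frac{\omega_t\beta_u}{n\,\#u}\Big(1-\mathrm{clip}_{[-1,1]}\ip{h_{u,t}}{R_k^{v_i}}\Big),
\end{equation}
which is known when $u$ ends. Let $e$ be the sum of $(g_{k,t'}-g^*_{k,t'})z_{t'}$ over the rounds of the nodes that $k$ visited before $u$. During $u$, set
\[
g_{k,t}=\frac{2\omega_t}{n\,\#u}\,\mathbf 1[\ip e{z_t}<0]\qquad\text{and allocate}\qquad w_{k,t}=\frac M{2J}\,g_{k,t}.
\]
Outside the visited nodes, all these weights are zero.
\end{enumerate}
\end{algo}

The \emph{allocator} runs $P$ copies of Algorithm~\ref{alg:pass} side by side. In each round the first copy has $\omega_t=1$, and each later copy has whatever its predecessors left. The final remainder goes to one default account with an arbitrary label. There are $N=1+PB^J$ accounts in all. The forecaster, which does not see $o_t$ in advance, runs the allocator on virtual outcomes of its own choosing.

\begin{algo}[The forecaster]\label{alg:main}
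Start with $V_k=0\in\R^d$ for every account $k$. In round $t$:
\begin{enumerate}
\item Let the allocator open its accounts. Find a saddle point $(\pi_t,o_t^*)$ of $f(\pi,o)=\sum_k\pi_k\ip{V_k}{o-p_k}$. Here $\pi$ is a distribution over the open accounts and minimizes, and $o\in\cO$ maximizes.
\item Draw $k$ from $\pi_t$, forecast $p_k$, and observe $o_t$.
\item Give $o_t^*$ to the allocator, receive its weights $w_{k,t}$, and add $\pi_{k,t}(o_t-p_k)-w_{k,t}(o^*_t-p_k)$ to each $V_k$.
\end{enumerate}
Restart after every $T_0$ rounds.
\end{algo}

\begin{theorem}\label{thm:main}
For every $d\ge1$ and $\eps\in(0,1/2]$ there is a number
\[
T_*=\exp\big(O(d^{2/3}\log^3(d/\eps))\big)
\]
with the following property. For every norm on $\R^d$ and every compact convex $\cO$ in its unit ball, Algorithm~\ref{alg:main}, run in suitable coordinates with accuracy parameter $\eps/(10\sqrt d)$, guarantees $\E[\Cal_T]\le\eps T$ for all $T\ge T_*$ against every adaptive adversary.
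\end{theorem}

\begin{remark}
A round costs $\mathrm{poly}(T_*)$ arithmetic operations, comparisons and square roots on real numbers, plus one saddle-point computation. When $\cO$ is a simplex or a cube, the latter is a linear program of size $\mathrm{poly}(T_*)$.
\end{remark}

\subsection{Analysis}
We state the main steps here and prove them in Appendix~\ref{app:upper}. Algorithm~\ref{alg:pass} is deterministic, and the three lemmas hold for every fixed sequence $(o_t,\omega_t)_{t\le T_0}$. All averages in them are over positions in the tree.

The first lemma says that the debt of a random account below $v$ is bounded in every direction on the scale set by $S_v$. Since $S_\rt$ is tiny, so are the final debts. The lemma also shows that the clipping in \eqref{eq:target} has almost no effect.

\begin{lemma}\label{lem:debt}
For every node $v$ of height $j$, every $\tau\in\R$ and every $\lambda\in\R^D$,
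\[
\avg_{\text{leaves }k\subseteq v}\big|\tau+\ip\lambda{R_k^v}\big|^q\le(1+1/n)^j\,(\tau^2+\lambda^\top S_v\lambda)^{q/2}.
\]
\end{lemma}

It remains to show that accounts collect much more weight than their final debt. The factors $\beta_u$ are large once the local outcomes are short in the local norm. We measure their length with a potential.

\begin{definition}[Potential]
Let $a(u,S)=\avg_{t\in u}\omega_t|z_t|_S$ and
\[
\varphi(u,S)=a(u,S)-\frac{|X(u,S)|^2}{24\,a(u,S)},
\]
with $\varphi=0$ when $a=0$. Write $a(u)=a(u,S_u)$ and $\varphi(u)=\varphi(u,S_u)$.
\end{definition}

\begin{lemma}\label{lem:progress}
If $v$ is an internal node with $a(v)\ge1/\rho$, then
\[
\avg_{i\in[B]}\sqrt{\varphi(v_i)}\le(1-10^{-5}\kappa\rho^2)\sqrt{\varphi(v)} .
\]
\end{lemma}

The exponent $2/3$ comes from this lemma. Roughly, if the local mean is at least $\rho$ times as long as a typical outcome, the term $mm^\top/|m|_S$ in $G_u$ enlarges $S$ in that direction, and outcomes shorten at rate $\rho^2$. If the mean is shorter, $\beta_u$ can be larger by a factor $1/\rho$. The term $C$ then adds trace of order $1/\rho$ across at most $D$ directions, and outcomes shorten at rate $1/(\rho D)$. The two rates agree at $\rho=D^{-1/3}$.

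\begin{lemma}\label{lem:pass}
Algorithm~\ref{alg:pass} allocates at most $\omega_t$ in round $t$, and the total bias of its accounts is at most $\frac{\sqrt2}3\eps\cdot\frac{\mu T_0}{2J}$. If $\sum_t\omega_t\ge\eps T_0$, it allocates total weight at least $\frac{\mu T_0}{2J}$.
\end{lemma}

Thus $P$ passes allocate nearly all the weight with small bias. Theorem~\ref{thm:main} follows because the forecaster's real biases track the allocator's virtual ones.

\section{Applications}
\subsection{Prediction Sets}
In Example~\ref{ex:score}, a \emph{set rule} is a map $A:\Delta_d\to[0,1]^d$. It includes the labels with score $j$ in the prediction set with probability $A(p_t)_j$, so its coverage in round $t$ is $\ip{A(p_t)}{o_t}$. The rule has \emph{level} $1-\delta$ if $\ip{A(p)}p=1-\delta$ for all $p$. Thresholding the score at the $(1-\delta)$-quantile of $p$, with a randomized last bucket, is one such rule. Another is the cheapest rule of that level when each score value has a positive cost.

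\begin{corollary}\label{cor:sets}
For $T\ge T_*$, both of the following hold simultaneously for all $\delta\in(0,1)$ and all set rules, with $\E[\Cal_T]\le\eps T$.
\begin{enumerate}
\item If $A$ has level $1-\delta$, then $\sum_p\big|\sum_{t:p_t=p}(\ip{A(p)}{o_t}-(1-\delta))\big|\le\Cal_T$.
\item If, at every $p$, a rule costs no more than the cheapest rule of level $1-\delta$, then its total coverage is at most $(1-\delta)T+\Cal_T$.
\end{enumerate}
\end{corollary}
\begin{proof}
For every rule, H\"older's inequality gives $\sum_p|\ip{A(p)}{\sum_{t:p_t=p}(o_t-p)}|\le\Cal_T$. This proves the first part. A rule as in the second part has $\ip{A(p)}p\le1-\delta$, since otherwise scaling it down would give a strictly cheaper rule of level $1-\delta$.
\end{proof}

By the triangle inequality, the first part also holds conditional on any function of the forecast, such as the announced threshold or set $A(p_t)$.

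\begin{remark}\label{rem:groups}
Suppose a collection of possibly intersecting groups divides the feature space into $H$ membership patterns. Running one forecaster per pattern gives expected calibration error at most $\eps T$ on all groups simultaneously, once $T\ge HT_*$; see Appendix~\ref{app:upper}. So $O(d^{2/3})$ arbitrary groups leave the form of our bound unchanged. We do not obtain logarithmic dependence on the number of groups.
\end{remark}

\subsection{Swap Regret}
Let $\cA\subseteq\R^d$ be a compact action set. The adversary chooses loss vectors $o_t$ with $|\ip\alpha{o_t}|\le1$ for all $\alpha\in\cA$.

\begin{corollary}\label{cor:swap}
There is a learner whose actions $\alpha_t\in\cA$ satisfy, for all $T\ge T_*$,
\[
\E\Big[\sup_{\psi:\cA\to\cA}\sum_{t\le T}\ip{\alpha_t-\psi(\alpha_t)}{o_t}\Big]\le2\eps T .
\]
\end{corollary}
\begin{proof}
We use the reduction of \citet{fv97}. Project onto the span of $\cA$, where $\|o\|=\max_{\alpha\in\cA}|\ip\alpha o|$ is a norm, and let $\cO$ be its unit ball. Play a fixed minimizer $\alpha(p_t)$ of $\ip\alpha{p_t}$. Since $\ip{\alpha(p)-\psi(\alpha(p))}p\le0$, the regret is at most $\sum_p\ip{\alpha(p)-\psi(\alpha(p))}{\sum_{t:p_t=p}(o_t-p)}\le2\Cal_T$.
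\end{proof}

Consider a game in which each player's loss is bounded by $1$ in absolute value and is linear in that player's own $d$-dimensional strategy. Extensive-form games in sequence form are an example. If all players use this learner, the expected gain of each player from the best deviation against the empirical distribution of play is at most $2\eps$.

\section{A Lower Bound}\label{sec:lower}
No algorithm can improve the exponent $2/3$ to below $1/2$, even for categorical outcomes. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $T\ge2$, $h=\lceil\log_2T\rceil$ and $d\ge2^{17}h^2$. There is a distribution over sequences of $T$ vertices of $\Delta_d$ on which every learner has $\E[\Cal_T]\ge T/(5120h)$ in the $\ell_1$ norm.
\end{theorem}

\appendix
\section{Omitted Proofs from Section~\ref{sec:alg}}\label{app:upper}
When analyzing a single node $v$, we apply the change of coordinates $z\mapsto S_v^{-1/2}z$, so that $S_v=I$. Steps 1, 2 and 4 of Algorithm~\ref{alg:pass} commute with this change, and the scalars $a$, $|X|$, $\beta$ and $\varphi$ are unaffected. We abbreviate $b_i=b_{v_i}$, $G_i=G_{v_i}$ and $A_i=E_i/8$, so that $S_{v_i}=I+A_i$. The choice of $\beta_{v_i}$ gives
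\begin{equation}\label{eq:basic}
|b_i|\le\kappa,\qquad |G_i|\le\kappa,\qquad b_ib_i^\top\preceq4\kappa G_i .
\end{equation}
We will use three facts about moving averages.

\begin{lemma}\label{lem:ema}
Let $H_1,\dots,H_B\succeq0$ satisfy $|H_i|\le\kappa$. Let $F_1=0$ and $F_{i+1}=(1-\frac1n)F_i+\frac1nH_i$. Then
\[
|F_i|\le\kappa,\qquad \avg_iF_i\preceq\avg_iH_i,\qquad \avg_i\ip{F_i}{H_i}\ge\big|\avg_iH_i\big|^2-3\kappa^2/n .
\]
\end{lemma}
\begin{proof}
The first claim follows from convexity. Summing $H_i-F_i=n(F_{i+1}-F_i)$ and using $B=n^2$ gives $\avg H_i-\avg F_i=F_{B+1}/n\succeq0$. This proves the second claim, and it also gives
\[
\avg|F_i|^2\ge|\avg F_i|^2\ge|\avg H_i|^2-2\kappa^2/n .
\]
Next, $0\le|F_{B+1}|^2=\sum_i\big(\frac2n\ip{F_i}{H_i-F_i}+\frac1{n^2}|H_i-F_i|^2\big)$, and $|H_i-F_i|^2\le2\kappa^2$ because $\ip{F_i}{H_i}\ge0$. Hence $\avg\ip{F_i}{H_i}\ge\avg|F_i|^2-\kappa^2/n$.
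\end{proof}

In particular $0\preceq A_i\preceq\kappa I$, so $S_v\preceq S_{v_i}\preceq2S_v$.

\begin{proof}[Proof of Lemma~\ref{lem:debt}]
We use induction on $j$. At a leaf the debt is zero. At an internal node, take $S_v=I$ and, by homogeneity, $\tau^2+|\lambda|^2=1$. Put
\[
\bar G_i=\frac1n\sum_{l=1}^nG_{i+l},\qquad \xi_i=\frac1n\sum_{l=1}^nb_{i+l}-b_{i-1}.
\]
Then \eqref{eq:debt} reads $R_k^v=(I-\bar G_i)R_k^{v_i}+\xi_i$. Define
\[
x_i=\ip\lambda{\xi_i},\qquad \gamma_i=\lambda^\top\bar G_i\lambda,\qquad \alpha_i=\lambda^\top A_i\lambda,\qquad \Gamma=\avg_i\lambda^\top G_i\lambda .
\]
By \eqref{eq:basic}, $|x_i|\le2\kappa$ and $0\le\gamma_i,\alpha_i\le\kappa$. Let $\lambda_i=(I-\bar G_i)\lambda$. Since $|\bar G_i\lambda|^2\le\kappa\gamma_i$,
\[
\lambda_i^\top(I+A_i)\lambda_i\le\big(|\lambda|^2-2\gamma_i+\kappa\gamma_i\big)+\big(2\alpha_i+2\kappa^2\gamma_i\big)\le|\lambda|^2+2\alpha_i-\gamma_i .
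\]
Apply the induction hypothesis to $v_i$ with $(\tau+x_i,\lambda_i)$ in place of $(\tau,\lambda)$. The left side of the lemma is then at most
\[
(1+1/n)^{j-1}\avg_i(1+U_i)^{q/2},\qquad\text{where } U_i=2\tau x_i+x_i^2+2\alpha_i-\gamma_i .
\]
We have $|U_i|\le9\kappa\le2/q$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
\begin{equation}\label{eq:taylor}
(1+U_i)^{q/2}\le1+\frac q2\Big(U_i+\frac q2U_i^2\Big),\qquad U_i^2\le3\big(9x_i^2+4\kappa\alpha_i+\kappa\gamma_i\big).
\end{equation}

We now average over $i$. In $\sum_i\bar G_i$, the matrix $G_l$ has coefficient $\min\{l-1,n\}/n$, so $\Gamma-\kappa/n\le\avg\gamma_i\le\Gamma$. In $\sum_i\xi_i$, all coefficients lie in $[-1,1]$ and only those of $b_1,\dots,b_n,b_B$ can be nonzero, so $|\avg x_i|\le2\kappa/n$. Jensen's inequality and \eqref{eq:basic} give $\avg x_i^2\le4\avg\ip\lambda{b_i}^2\le16\kappa\Gamma$. Lemma~\ref{lem:ema} gives $\avg\alpha_i\le\Gamma/8$. Therefore
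\[
\avg_i\Big(U_i+\frac q2U_i^2\Big)\le\frac{5\kappa}n+\Big(16\kappa+\frac14-1+219q\kappa\Big)\Gamma\le\frac{5\kappa}n,
\]
because $q\kappa=1/400$ and $q\ge2$. By \eqref{eq:taylor}, $\avg_i(1+U_i)^{q/2}\le1+1/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Take $S_v=I$. Let $a$ and $X=(m,C)$ be the statistics of $v$, and let $a_i$ and $X_i=(m_i,C_i)$ be those of $v_i$, all computed with the matrix $I$. Then $a=\avg a_i$ and $X=\avg X_i$. The definitions and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:stats}
\tr C_i=a_i,\qquad |m_i|\le a_i,\qquad m_im_i^\top\preceq a_iC_i .
\end{equation}
In particular $|X_i|^2\le2a_i^2$. The same holds for every node and matrix, so $\frac{11}{12}a(u,S)\le\varphi(u,S)\le a(u,S)$.

\emph{Step 1: changing the matrix.} Fix a child with $a_i>0$, and put $Q=(I+A_i)^{-1}$ and $\theta=\ip{A_i}{C_i}$. We have $I-A_i\preceq Q\preceq I-A_i/2$. Thus $|z|_{S_{v_i}}\le|z|-z^\top A_iz/(4|z|)$, and $a(v_i)\le a_i-\theta/4$.

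By \eqref{eq:stats}, $m_i^\top Qm_i\ge|m_i|^2-a_i\theta$. Also $C(v_i,S_{v_i})\succeq C_i$, so the matrix component of $X(v_i,S_{v_i})$ has squared norm at least
\[
\tr(QC_iQC_i)\ge|C_i|^2-2\tr\big((I-Q)C_i^2\big)\ge|C_i|^2-2a_i\theta .
\]
The last step uses $0\preceq I-Q\preceq A_i$ and $C_i^2\preceq a_iC_i$. Hence $|X(v_i,S_{v_i})|^2\ge|X_i|^2-3a_i\theta$. Since $a(v_i)\le a_i$,
\[
\varphi(v_i)\le a_i-\frac\theta4-\frac{|X_i|^2-3a_i\theta}{24a_i}=\varphi(v_i,I)-\frac\theta8 .
\]
Write $\hat X=(\hat m,\hat C)=X/a$ and $\hat X_i=(\hat m_i,\hat C_i)=X_i/a_i$. Averaging over $i$, with children that have $a_i=0$ contributing zero, gives
\begin{equation}\label{eq:drop}
\avg_i\varphi(v_i)\le\varphi(v)-\frac1{24}\avg_ia_i|\hat X_i-\hat X|^2-\frac18\avg_i\ip{A_i}{C_i}.
\end{equation}

\emph{Step 2: children unlike their parent.} Suppose at least a quarter of the children have $a_i<a/2$. The ratios $Y_i=\varphi(v_i)/\varphi(v)$ have average at most $1$, and they are at most $6/11$ on those children. The identity $\sqrt Y=\frac12(1+Y)-\frac12(1-\sqrt Y)^2$ gives $\avg\sqrt{Y_i}\le1-0.008$, which proves the lemma.

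Otherwise, by Jensen's inequality and $\varphi(v)\le a$, it suffices to show that one of the two subtracted terms in \eqref{eq:drop} is at least $a\kappa\rho^2/50000$. Call a child \emph{typical} if $a_i\ge a/2$ and $|\hat X_i-\hat X|\le\rho/10$. If fewer than half are typical, then at least a quarter have $a_i\ge a/2$ and $|\hat X_i-\hat X|>\rho/10$. The first subtracted term is then at least $a\rho^2/19200$, which suffices.

\emph{Step 3: at least half the children are typical.} Let $r=\max\{|\hat X|,\rho\}\le\sqrt2$. A typical child has $|\hat X_i|\le1.1r$ and $a_i\ge1/(2\rho)$. So $\beta_{v_i}a_i=\min\{a_i,\kappa/|\hat X_i|\}\ge\kappa/(1.1r)$, and
\[
G_i\succeq\frac\kappa{5r}\hat C_i+\frac\kappa{5r^2}\hat m_i\hat m_i^\top .
\]
We choose matrices $0\preceq H_i\preceq G_i$ and a scalar $\Lambda\le10/\kappa$ such that $\hat C_i\succeq\Lambda H_i$ for typical children. For the other children, $H_i=0$. Write $\bar H=\avg_iH_i$. At least one of the following cases applies.
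\begin{itemize}
\item $|\hat X|<\rho$. Take $H_i=\kappa\hat C_i/(5\rho)$ and $\Lambda=5\rho/\kappa$. Then $\tr\bar H\ge\kappa/(10\rho)$, so
\[
\Lambda|\bar H|^2\ge\Lambda\frac{(\tr\bar H)^2}D\ge\frac\kappa{20\rho D}=\frac{\kappa\rho^2}{20}.
\]
\item $|\hat C|\ge r/\sqrt2$. Take $H_i=\kappa\hat C_i/(5r)$ and $\Lambda=5r/\kappa$. Typical children have $\ip{\hat C_i}{\hat C/|\hat C|}\ge0.6r$. So $|\bar H|\ge0.06\kappa$ and $\Lambda|\bar H|^2\ge0.018\kappa r$.
\item $|\hat m|\ge r/\sqrt2$. Take $H_i=\kappa\hat m_i\hat m_i^\top/(5r^2)$ and $\Lambda=5r^2/\kappa$, which is allowed by \eqref{eq:stats}. Typical children have $\ip{\hat m_i}{\hat m/|\hat m|}\ge0.6r$. So $|\bar H|\ge0.036\kappa$ and $\Lambda|\bar H|^2\ge\kappa r^2/160$.
\end{itemize}
In every case $\Lambda|\bar H|^2\ge\kappa\rho^2/160$. The moving averages $F_i$ of the $H_i$ satisfy $F_i\preceq E_i=8A_i$, and $C_i\succeq\frac a2\Lambda H_i$ for every $i$. By Lemma~\ref{lem:ema} and $n\ge9600/\rho^2$,
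\[
\frac18\avg_i\ip{A_i}{C_i}\ge\frac{a\Lambda}{128}\avg_i\ip{F_i}{H_i}\ge\frac a{128}\Big(\frac{\kappa\rho^2}{160}-\frac{30\kappa}n\Big)\ge\frac{a\kappa\rho^2}{40960}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
\emph{Feasibility.} A round $t$ lies in $J$ non-root nodes $u$. Each is visited by at most $n\,\#u/M$ accounts, and each of these has $g_{k,t}\le2\omega_t/(n\,\#u)$. So $\sum_kw_{k,t}\le\omega_t$.

\emph{Bias.} Let $\eta_k=\sum_tg_{k,t}z_t-r_k$. We split $\eta_k$ into three parts: the final debt, the effect of clipping, and the tracking error.

First, $\avg_{t\in u}\omega_t\beta_uz_th_{u,t}^\top=G_uS_v^{-1}$ for a child $u$ of $v$. So if the clipping in \eqref{eq:target} were omitted, the recursion \eqref{eq:debt} would telescope to $\sum_tg^*_{k,t}z_t=r_k+R_k^\rt$. Since $n\ge J$, the prefactor in Lemma~\ref{lem:debt} is at most $\mathrm e$. Taking $\tau=0$ and each coordinate vector as $\lambda$ gives $\avg_k|R_k^\rt|\le2\sigma\sqrt D$.

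Second, fix $v$, $i$ and a round $t$ in a node $u$ visited from $v_i$. Then $h_{u,t}^\top S_{v_i}h_{u,t}\le2h_{u,t}^\top S_vh_{u,t}\le1/2$. Clipping changes a real number $y$ by at most $|y|^q$. By Lemma~\ref{lem:debt}, it therefore changes $\ip{h_{u,t}}{R_k^{v_i}}$ by at most $\mathrm e\,2^{-q/2}$ on average over $k\subseteq v_i$. At each of the $J$ levels, the coefficients $\omega_t\beta_u/(n\,\#u)$ sum to at most $1$, and $|z_t|\le\sqrt2$. So clipping contributes at most $4J\,2^{-q/2}$ to $\avg_k|\eta_k|$.

Third, the nodes visited by $k$ are disjoint, and there are at most $Jn$ of them. On each, $g_{k,t}$ minimizes $g\ip e{z_t}$ over $g\in[0,2\omega_t/(n\,\#u)]$, an interval that contains $g^*_{k,t}$. So the increment of $e$ over the node has nonpositive inner product with $e$, and its norm is at most $2\sqrt2/n$. At the end, $|e|^2\le8J/n$.

By \eqref{eq:params}, $\avg_k|\eta_k|\le\eps\mu/3$. The linear map $(y_0,y)\mapsto y-y_0p_k$ has norm at most $\sqrt2$, sends $z_t$ to $o_t-p_k$, and sends $r_k$ to $0$. So account $k$ has bias at most $\frac M{2J}\sqrt2\,|\eta_k|$. Summing over the $T_0/M$ accounts gives the stated bound.

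\emph{Allocated weight.} Write $\bar\omega_u=\avg_{t\in u}\omega_t$, and suppose $\bar\omega_\rt\ge\eps$. Then $1/\rho\le\eps/\sigma\le a(\rt)\le\sqrt2/\sigma$. Follow a uniformly random path $u_0,\dots,u_J$ from the root, and \emph{stop} at the first node with $a(u_j)<1/\rho$. A path that never stops has $\varphi(u_J)\ge11/12$. By Lemma~\ref{lem:progress} and Markov's inequality, this has probability at most
\[
2\sigma^{-1/2}\exp(-10^{-5}\kappa\rho^2J)\le\eps/2 .
\]
The sequence $\bar\omega_{u_j}$ is a martingale in $[0,1]$. So the stopping node $u$ satisfies $\E[\bar\omega_u\mathbf 1[\text{the path stops}]]\ge\eps/2$. This node has a parent $v$, and
\[
|X(u,S_v)|\le\sqrt2\,a(u,S_v)\le2a(u)<2/\rho .
\]
Hence $\beta_u\ge\kappa\rho/2$, and $\E\sum_{j=1}^J\beta_{u_j}\bar\omega_{u_j}\ge\kappa\rho\eps/4=2\mu$.

For $k=u_J$, the number $r_{k,0}$ is the same sum with each $u_j$ replaced by its left sibling, and with a zero term if there is none. This shift loses at most $1/B$ per level in expectation. Therefore
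\[
\avg_k\sum_tg_{k,t}\ge\avg_k\big(r_{k,0}-|\eta_k|\big)\ge2\mu-J/B-\eps\mu/3\ge\mu .
\]
Multiplying by $\frac M{2J}\cdot\frac{T_0}M$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:groups}]
First consider one block of $T_0$ rounds, with $\cO$ in the Euclidean unit ball and accuracy parameter $\eps$.

If at least $\eps T_0$ weight remained after all $P$ passes, each pass would have allocated at least $\mu T_0/(2J)$ by Lemma~\ref{lem:pass}. Together they would have allocated at least $T_0$, which is a contradiction. So the default account has bias at most $2\eps T_0$. Since $P\le4J/\mu$, the other accounts have total bias at most $\eps T_0$. These bounds hold for every sequence, and in particular for the virtual outcomes $o_t^*$.

The saddle point satisfies $f(\pi_t,o_t)\le f(w_t,o^*_t)$, where $w_t=(w_{k,t})_k$. So the increment of the concatenated vector $(V_k)_k$ has nonpositive inner product with that vector, and its norm is at most $4$. At the end of the block, $\sum_k|V_k|\le4\sqrt{NT_0}$. Our choice of $M$ gives $\sqrt{N/T_0}\le\eps/6$. Thus, on every run,
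\begin{equation}\label{eq:block}
\sum_k\Big|\sum_t\pi_{k,t}(o_t-p_k)\Big|\le4\eps T_0 .
\end{equation}

Now let $H\ge1$ copies of the forecaster share $T\ge HT_0$ rounds, with each round assigned to a copy before the forecast is drawn. At most $T/T_0+H\le2T/T_0$ blocks are started. Number them in order of starting, so that all accounts have indices in a fixed set of size at most $2NT/T_0$. Let $k_t$ be the account drawn in round $t$. The vectors $\big((\mathbf 1[k_t=k]-\pi_{k,t})(o_t-p_k)\big)_k$ are martingale differences with second moment at most $4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sample}
\E\sum_k\Big|\sum_t(\mathbf 1[k_t=k]-\pi_{k,t})(o_t-p_k)\Big|\le\sqrt{2NT/T_0}\cdot2\sqrt T\le\eps T .
\end{equation}

For a general norm, John's theorem provides coordinates in which $|y|\le\|y\|\le\sqrt d\,|y|$ for all $y$. Run the algorithm in these coordinates with parameter $\eps'=\eps/(10\sqrt d)$, and let $T_0$ be the resulting block length. Apply \eqref{eq:block} to the completed blocks and \eqref{eq:sample} to the sampling error. Each of the at most $H$ incomplete blocks contributes at most $2T_0$ more. This gives
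\[
\E\sum_k\Big\|\sum_{t:k_t=k}(o_t-p_k)\Big\|\le5\sqrt d\,\eps'T+2HT_0\le\eps T\qquad\text{for }T\ge HT_*,\quad T_*=4T_0/\eps .
\]
Merging accounts with equal labels can only decrease the sum on the left. With $H=1$ this proves the theorem. For the remark, note that each group is a union of membership patterns, so the same sum bounds the calibration error of every group.
\end{proof}

\section{Omitted Proof from Section~\ref{sec:lower}}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Identify the rounds with the first $T$ leaves of a binary tree of depth $h$. Give each non-root node an independent uniform class in $[d]$. In each round, with probability $9/10$ the outcome is a fresh uniform class. Otherwise it is the class of a uniformly chosen one of the $h$ non-root nodes on the path to the current leaf. These choices are independent across rounds.

\emph{Epochs.} Let $L=640h$ and $W_l=2^{l+1}L$. Divide the uses of each forecast $p$ into epochs: epoch $0$ is its first use, and epoch $l\ge1$ consists of the next $2^{l-1}L$ uses. If $l(p)$ is its last completed epoch, then $p$ is used at most $W_{l(p)}$ times.

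A completed epoch $l$ of $p$ \emph{succeeds} if some $A\subseteq[d]$ satisfies
\[
\#\{\text{rounds of the epoch with outcome in }A\}-W_l\,p(A)\ge\frac{W_l}{2560h},
\]
and it \emph{fails} otherwise. If epoch $l(p)$ succeeds, then summing the coordinates in $A$ shows that $p$ contributes at least $W_{l(p)}/(2560h)$ to $\Cal_T$.

We claim that an epoch is completed and fails with probability at most $1/8$, conditional on the history up to and including the forecast that starts it.

For $l=0$, let $A$ consist of the observed class. The epoch succeeds unless $p$ gives that class probability more than $1/(2560h)$. There are at most $2560h$ such classes, so the failure probability is at most $1/10+2560h/d\le1/8$.

For $l\ge1$, let $t_0$ be the first round of the epoch. Its \emph{frontier} consists of leaf $t_0$ and the right siblings of the nodes on the path to it. The frontier has at most $h+1$ nodes. None of them lies on the path to an earlier leaf, and exactly one lies on the path to each leaf $t\ge t_0$. Let $A$ be the set of their classes. These classes are independent of the history, so $\E[p(A)]\le(h+1)/d$. By Markov's inequality, $p(A)>1/(160h)$ with probability at most $1/16$.

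At each use of $p$ in the epoch, the adversary selects the frontier node with probability $1/(10h)$, independently of the past and of the forecast. If the epoch is not completed, pad it with independent trials. The number of selections is then binomial with mean $W_l/(40h)\ge64$. By Chebyshev's inequality it is below $W_l/(80h)$ with probability at most $1/16$. Outside these two events, a completed epoch succeeds with margin at least $W_l/(80h)-W_l/(160h)=W_l/(160h)$. This proves the claim.

\emph{Summation.} Give epoch $l$ weight $W_l$, and let $W=\sum_pW_{l(p)}\ge T$. The epochs that are started have total weight at most $\sum_p\sum_{l\le l(p)+1}W_l\le4W$. By the claim, the failed epochs have expected total weight at most $\E[W]/2$. Hence
\[
\E[\Cal_T]\ge\frac{\E[W]-\E[W]/2}{2560h}\ge\frac T{5120h}.\qedhere
\]
\end{proof}

\end{document}
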